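# The Length of an Étappe in Discrete Linear Chebyshev Approximation

Claude

*Autonomous unpublished manuscript*

## Introduction

This report concerns the number of exchanges needed to find a minimax solution of an overdetermined system

$$Ax=b,$$

where $A$ has $m$ rows, $n$ columns and rank $n<m$. Without the Haar condition, an exchange algorithm may pass through an *étappe*, a sequence of references with the same cadre and the same deviation. If the cadre has $k+1$ rows, we put $d:=n-k$.

De Jong [1] studies two adaptations of Stiefel's algorithm [2] to this situation. Both bring in an equation of maximal residual.

In the algorithm of Descloux [3], the leaving equation is selected by scalars $\gamma_i$, chosen freely at the start of the étappe. A scalar that would later become zero keeps its old value; we call this a *repair*. De Jong proves finiteness under a genericity condition (D), which excludes repairs. In his proof no reference recurs, so the étappe has at most

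$$\binom{m-k-1}{d}\le\Big(\frac{em}{d}\Big)^d$$

iterations. In the second algorithm, which we call the *variant*, any admissible equation may leave. Its finiteness is conjectured in [1].

We show how little can be improved here.

**(A)** For all $d\ge1$ and $m\ge d+2$ there are a system and a starting reference such that, for **every** choice of the $\gamma_i$ satisfying (D), signs included, the étappe has at least

$$\Big(\frac{m}{120\,d}\Big)^d$$

iterations (theorem 2.3.1). So the upper bound is sharp up to the constant in the base, even for the best choice of the scalars. For $m=240d$ the length is exponential in $m$.

**(B)** For all $d\ge1$ and $m\ge d+2$ there are a system with $k=1$ and a starting reference such that the variant needs at least $(3^d-1)^{-d}\binom{m-2}{d}$ iterations, for **every** choice of the initial signs and the leaving equations (theorem 3.2.2). For fixed $d$ this is a constant fraction of the upper bound.

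**(C)** Condition (D) is not needed for finiteness if $d\le2$. For $d=3$ the algorithm of Descloux can cycle when (D) fails and ties are resolved unfavourably (theorems 4.1.1 and 4.2.1). The same example refutes the conjecture on the variant.

The exchange algorithm is a form of the simplex method with the largest-coefficient rule [4]. For one prescribed choice of the $\gamma_i$, long étappes can therefore be derived from the examples of Klee and Minty [5]; see also [6]. Cunningham [7] gave exponentially long sequences of degenerate pivots for particular anti-cycling methods. Recent lower bounds [8, 9] cover whole families of entering rules. In (A) and (B) the entering rule is fixed, and a single system defeats all perturbations or all leaving rules. By contrast, Kukharenko and Sanità [10] show that linearly many degenerate pivots suffice if both choices are free.

Cycles of the variant can also be obtained from classical simplex examples [11, 12]. The new part of (C) concerns the algorithm of Descloux. Its closest relative is the failure of the EXPAND procedure found by Hall and McKinnon [13].

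## 1.

We begin by describing an étappe in terms of linear inequalities.

**1.1.** We recall the algorithms from [1, 3.4.5 and 3.5.1]. Let $r(x):=Ax-b$, and let $a_i^T$ be the rows of $A$. A reference $I$ consists of $n+1$ rows of rank $n$, and its cadre $K$ is its minimal dependent subset. Let $\rho$ be the deviation of $K$. The minimax solutions of $K$ form an affine space $E$ of dimension $d$.

An iteration starts with signs $\sigma_i$, $i\in I\setminus K$, and the point $x\in E$ at which $r_i(x)=\sigma_i\rho$. It selects $\ell$ with $|r_\ell(x)|$ maximal, and stops if $|r_\ell(x)|\le\rho$. Otherwise let $\sigma_\ell:=\operatorname{sign}r_\ell(x)$ and $a_\ell=\sum_{i\in I}\nu_ia_i$. An index $t\in I\setminus K$ is *admissible* if $\sigma_\ell\sigma_t\nu_t>0$. If there is none, the étappe ends. Otherwise an admissible $t$ is replaced by $\ell$.

The variant allows any admissible $t$. The algorithm of Descloux has $\sigma_i=\operatorname{sign}\gamma_i$, takes $t$ with $\sigma_\ell\nu_t/\gamma_t$ maximal, and puts

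$$\gamma_\ell:=\gamma_t/\nu_t,\qquad \gamma_i:=\gamma_i-\gamma_t\nu_i/\nu_t\quad(i\ne t).$$

If the last expression is zero, $\gamma_i$ is left unchanged. This is a repair. The only property of (D) that we use is that no repair occurs when it holds [1, 3.4.8 and 3.4.9].

**1.1.1. Definition.**
An *inequality* is an affine function $g$ on $\mathbb R^d$, read as the condition $g\ge0$. A *basis* is a set $B$ of $d$ inequalities with independent gradients. Its *vertex* is their common zero.

In a *step*, an inequality $g$ that is violated at the vertex replaces some $t\in B$ with $\nu_t>0$, where $\nabla g=\sum_{h\in B}\nu_h\nabla h$.

A sequence of steps is a *$c$-run* if at each of its bases $c=\sum_{h\in B}\mu_h\nabla h$ with all $\mu_h>0$.

**1.1.2. Lemma.**
In a $c$-run,

(i) the leaving inequality minimises $\mu_h/\nu_h$ over $\nu_h>0$;

(ii) each vertex is the unique minimiser of $c^Tx$ subject to the inequalities of its basis;

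(iii) $c^Tx$ increases strictly at every step.

**Proof.** After a step the coefficients of $c$ are $\mu_t/\nu_t$ and $\mu_h-\mu_t\nu_h/\nu_t$. This gives (i). If $x$ is the vertex of $B$, then $c^T(x'-x)=\sum\mu_hh(x')$ for every $x'$. This gives (ii). It also gives (iii), since at the next vertex $x'$ we have $t(x')=-g(x)/\nu_t>0$. □

**1.1.3. Lemma.**
Identify $E$ with $\mathbb R^d$ and consider the inequalities $\rho\pm r_i$. The exchanges within an étappe of the variant are exactly the steps in which an inequality of smallest value enters. A part of an étappe of Descloux without repairs is moreover a $c$-run.

**Proof.** The reference and its signs correspond to the basis of all $g_i:=\rho-\sigma_ir_i$, $i\in I\setminus K$. The residuals of the cadre are constant on $E$. Hence $\nabla g_\ell=\sum\sigma_\ell\sigma_i\nu_i\nabla g_i$, which proves the first assertion. With $\mu_i:=|\gamma_i|$, the adjustment of the $\gamma_i$ is the change of coefficients in the proof of 1.1.2. So $c:=\sum\mu_i\nabla g_i$ is constant in the absence of repairs. □

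**1.2.** The order in which inequalities enter can be prescribed by scaling. This device is familiar from the simplex method [5, 6].

**1.2.1. Definition.**
An *ordered system* is a finite sequence of finite classes of inequalities with a common solution. The first class is a *box*, consisting of $x_j$ and $H-x_j$ for $j=1,\dots,d$, where $H>0$.

A *run* is a sequence of steps, continued as long as some inequality is violated. The entering inequality belongs to the first class with a violated member, and has the smallest value in that class. Unless stated otherwise, a run starts at a corner of the box.

A leaving inequality always exists. Indeed, if all $\nu_h\le0$, then $g$ is negative wherever the basis is satisfied, and there is no common solution.

**1.2.2. Lemma.**
Let an ordered system have $N$ inequalities outside the box, and let $m\ge N+d+2$. Then there is a system $Ax=b$ with $m$ equations, $n=d+1$, and a cadre with $k=1$, such that the runs from any basis are exactly the étappes of the variant from the corresponding reference and signs.

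The $2^d$ corners correspond to the $2^d$ choices of signs for one reference $I_0$.

**Proof.** There are finitely many vertices. We can therefore give each class a weight $w>0$, working from the last class to the first, with the following property. If $g<0$ at a vertex, then $wg<w'g'$ there for every $g'$ in a later class. Take the weight $w_0$ of the box so large that also $wg<w_0H$ at all vertices, for all $g$ outside the box.

Put $\rho:=w_0H/2$ and introduce a further unknown $x_0$. Take equations with the residuals

$$x_0-\rho,\qquad x_0+\rho,\qquad \rho-w_0x_j\ \ (1\le j\le d),\qquad \rho-wg\ \ (g\text{ outside the box}).$$

Fill up with copies of the equation $x_0=0$. The first $d+2$ equations form $I_0$. The first two form its cadre, which has deviation $\rho$, and $E=\{x_0=0\}$.

Apart from non-negative constants, the inequalities of 1.1.3 are $w_0x_j$, $w_0(H-x_j)$, $wg$ and $2\rho-wg$. Those of the last kind hold at all vertices of the ordered system. The assertion now follows from the choice of the weights. □

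The weights have no effect on admissibility, on $c$-runs or on repairs.

**1.2.3. Lemma.**
Let $P$ be the union of some initial classes. At the first vertex of a run that satisfies $P$, the basis is contained in $P$. If this basis belongs to a $c$-run, its vertex is the unique minimiser of $c^Tx$ subject to $P$.

**Proof.** Until then only members of $P$ have entered. Now apply 1.1.2 (ii). □

## 2.

Our next aim is (A). We first build a counter, in the tradition of [5, 6], which works when $c$ lies in a certain cone. We then arrange that every $c$ operates such a counter. In this section each class after the box consists of one inequality.

**2.1.** The counter has digits $y_1,\dots,y_p$, of which $y_1$ moves fastest.

**2.1.1. Definition.**
A *register* consists of affine functions $y_1,\dots,y_p$ with independent gradients, and positive integers $L_1,\dots,L_p$. It is *in range* at a point if $-1\le y_i\le L_i+1$ for all $i$. The *list* of $y_i$ is the sequence

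$$F_i(0),\ G_i(0),\ F_i(1),\ \dots,\ G_i(L_i-1),\ F_i(L_i),$$

where

$$F_i(r):=y_i-r,\qquad G_i(r):=y_{i-1}-L_{i-1}-1+(L_{i-1}+2)(y_i-r).$$

For $i=1$ the $G_i(r)$ are omitted.

If $y_{i-1}\ge-1$, then $G_i(r)\ge(L_{i-1}+2)(y_i-L_i)$. Hence, if $i=1$ or $y_{i-1}\ge-1$,

$$\text{the list of }y_i\text{ is non-negative for }y_i\ge L_i\text{ and positive for }y_i>L_i.\tag{$*$}$$

**2.1.2. Lemma.**
Let an ordered system contain the lists of $y_1,\dots,y_p$ in this order, possibly with other inequalities in between. Suppose that a run reaches a basis

$$F_1(L_1),\dots,F_{p-1}(L_{p-1}),\ F_p(0),\ s_1,\dots,s_{d-p}$$

and is a $c$-run from there until all the lists are satisfied. Assume that

(i) every inequality outside the lists that precedes $F_p(L_p)$ is non-negative whenever the register is in range and all $s_j=0$;

(ii) $c^Tx=\sum\mu_iy_i+\sum\mu'_js_j+\text{const}$, with $\mu_i>(L_{i-1}+2)\mu_{i-1}$ for $i\ge2$.

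Then at least $L_1\cdots L_p$ steps are needed to satisfy all the lists.

**Proof.** Call a basis *regular* if it consists of the $s_j$ and one $F_i(r_i)$ for each $i$. At a regular basis let $i$ be the first index with $r:=r_i<L_i$. By $(*)$ the earlier lists are satisfied. If $i=1$, then $F_1(r+1)$ replaces $F_1(r)$. If $i>1$, three steps follow.

(a) The first violated inequality is $G_i(r)$, with gradient $\nabla y_{i-1}+(L_{i-1}+2)\nabla y_i$. By (ii) and 1.1.2 (i), it replaces $F_{i-1}(L_{i-1})$. Now $y_{i-1}=L_{i-1}+1$.

(b) The first violated inequality is $F_i(r+1)$. It replaces $F_i(r)$, which has the same gradient. Now $y_{i-1}=-1$.

(c) The first violated inequality is $F_{i-1}(0)$. Its gradient is $\nabla G_i(r)-(L_{i-1}+2)\nabla y_i$, so it replaces $G_i(r)$.

The $s_j$ stay in the basis and the register stays in range. So by (i) no other inequality intervenes. The new basis is regular, with $r_i$ raised by one and, if $i>1$, with $r_{i-1}=0$.

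This continues until all $r_i=L_i$. The digit $y_p$ is raised $L_p$ times, and each raise of $y_i$ with $i>1$ causes $L_{i-1}$ raises of $y_{i-1}$. □

**2.2.** The counter to be operated will depend on the position of the largest component of $c$. To keep the number of inequalities small, different counters share their fast digits.

Let $Z\subset\{1,\dots,d\}$ be non-empty. We consider registers with $p=d-|Z|$ digits, each depending on one coordinate outside $Z$. The case $p=0$ is allowed. A *cell* in $\mathbb R^Z$ is a product of compact intervals of positive length.

**2.2.1. Definition.**
An ordered system is *free over the cell $D$*, for a given register, if it contains the lists of the register in order, and all its other inequalities are positive whenever the register is in range and $x_Z\in D$.

**2.2.2. Lemma.**
Let $S$ be free over $D$, and let $L\ge1$ be a power of 2. By appending at most $6L|Z|$ inequalities one obtains a system $S'$, a cell $D'\subset D$ and a number $\theta>0$ with the following properties.

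(i) $S'$ is free over $D'$, for the same register.

(ii) Let $c^Tx=\sum_{i\le p}\alpha_iy_i+\sum_{j\in Z}c_jx_j+\text{const}$, with all $|\alpha_i|\le\theta\max_{j\in Z}|c_j|$. Take a run of any ordered system beginning with $S'$, and consider the stretch from its first vertex satisfying $S$ to its first vertex satisfying $S'$. If this stretch is a $c$-run, it has at least

$$(L/8)^{|Z|}\,L_1\cdots L_p$$

steps.

Here $D'$ and $\theta$ depend only on $Z,D,L,L_1,\dots,L_p$.

**Proof.** We use induction on $|Z|$. Property (i) and $(*)$ ensure that $S'$ has a solution.

*1st case: $|Z|=1$ or $L=1$.*

Let $z$ be the centre of $D$. Choose $\eta>0$ such that $D$ contains all points with $|x_j-z_j|\le(L+4)\eta$, $j\in Z$. Put

$$M:=2+\max(0,L_1,\dots,L_p),\qquad \kappa:=\frac1{|Z|(2M)^{p+1}},\qquad \theta:=\eta\kappa,$$

$$\varphi:=\kappa\sum_{i=1}^p(2M)^iy_i,\qquad u_j^\pm:=L+2-\varphi\pm\frac{x_j-z_j}{\eta}\quad(j\in Z).$$

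If the register is in range, then $|\varphi|\le1$.

For each $u_j^\pm$ form the list that it would have as digit number $p+1$, with $L_{p+1}=L$. Append first the initial members $u_j^\pm$ of all these lists, and then the remainders, list by list. This adds at most $2|Z|(2L+1)\le6L|Z|$ inequalities.

Let $D'$ be given by $|x_j-z_j|\le\eta/2$. With the register in range, $u_j^\pm\ge L+\frac12$ over $D'$. So (i) follows from $(*)$.

Now let $c$ be as in (ii); note that $c\ne0$. Write $u_j$ for $u_j^+$ if $c_j\ge0$, and for $u_j^-$ otherwise. Write $\bar u_j$ for the other function. With $\omega:=\theta\sum_{j\in Z}|c_j|>0$ we have

$$c^Tx=\sum_{i\le p}\mu_iy_i+\sum_{j\in Z}\eta|c_j|\,u_j+\text{const},\qquad \mu_i:=\alpha_i+\omega(2M)^i.\tag{1}$$

Choose $a\in Z$ with $|c_a|$ maximal. Put $y_{p+1}:=u_a$ and $\mu_{p+1}:=\eta|c_a|$, so that $\mu_{p+1}\ge\omega(2M)^{p+1}$. Since $|\alpha_i|\le\omega$, all $\mu_i$ are positive, and

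$$\mu_i-M\mu_{i-1}\ge\omega\big(M(2M)^{i-1}-1-M\big)>0\qquad(2\le i\le p+1).\tag{2}$$

If the register is in range and $-1\le u_j\le L+1$ for all $j\in Z$, then

$$x_Z\in D\qquad\text{and}\qquad\bar u_j=2(L+2-\varphi)-u_j\ge L+1.\tag{3}$$

Let $P$ consist of all inequalities preceding the remainder of the list of $u_a$. Put $h_j:=L$ if the whole list of $u_j$ lies in $P$, and $h_j:=0$ otherwise. Let $x^*$ be the point at which $y_i=L_i$ for $i\le p$ and $u_j=h_j$ for $j\in Z$.

The $d$ inequalities $F_i(L_i)$ and $u_j-h_j$ belong to $P$ and vanish at $x^*$. All other members of $P$ are positive there. For the lists of the $y_i$ and $u_j$ this is seen by substitution. For the rest it follows from (3), $(*)$ and the freeness of $S$.

By (1), $x^*$ minimises $c^Tx$ subject to $P$. By 1.2.3 it is the first vertex satisfying $P$, and its basis consists of the $d$ inequalities just named.

Apply 2.1.2 to $y_1,\dots,y_{p+1}$, with the functions $u_j-h_j$, $j\ne a$, as the $s_j$. Its first assumption follows from (3), $(*)$ and freeness. Its second follows from (2). We obtain at least $L\cdot L_1\cdots L_p$ steps, and $L\ge(L/8)^{|Z|}$ in the present case.

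*2nd case: $|Z|\ge2$ and $L\ge2$.*

Split $Z$ into $Z_1$ and $Z_2$, each of size at most $\frac34|Z|$. Lengthen the register by the digits

$$(x_j-z_j)/\varepsilon,\qquad j\in Z_2,$$

each with the integer $L$, where $z$ is the centre of $D$. Append their lists to $S$. For small $\varepsilon>0$ the result is free, for the longer register, over the projection of $D$ on $\mathbb R^{Z_1}$.

Apply the induction hypothesis with $Z_1$ and $L/2$. It gives a system $S_1$, a cell $D_1\subset\mathbb R^{Z_1}$ and a number $\theta_1$. Since $\theta_1$ does not depend on $\varepsilon$, we may take $\varepsilon\le\theta_1$.

Let $D^*\subset D$ be the cell in which $x_{Z_1}\in D_1$ and all new digits lie in $[L+\frac12,L+1]$. By $(*)$ the new lists are positive over $D^*$ when the original register is in range. So $S_1$ is free over $D^*$ for the original register.

Repeat this construction, starting from $S_1$, $D^*$ and the original register, with $Z_1$ and $Z_2$ interchanged. It gives $S'$, $D'$ and $\theta_2$. Put $\theta:=\min(\theta_1,\theta_2)$. Then (i) holds, and the number of appended inequalities is at most

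$$(2L+1)|Z|+6(L/2)|Z|\le6L|Z|.$$

For (ii), let the largest $|c_j|$, $j\in Z$, occur in $Z_b$. In the $b$-th half of the construction the new digits have coefficients $\varepsilon c_j$ with $\varepsilon\le\theta_b$. So the induction hypothesis applies to that half. The number of steps is at least

$$(L/16)^{|Z_b|}\,L^{|Z|-|Z_b|}\,L_1\cdots L_p\ \ge\ (L/8)^{|Z|}\,L_1\cdots L_p.\qquad\square$$

**2.3.** We can now prove (A), even allowing a limited number of interventions.

**2.3.1. Theorem.**
Let $d\ge1$, $m\ge d+2$ and $q\ge0$ be integers. There is a system $Ax=b$ with $m$ equations and $n=d+1$, and a reference $I_0$ with $k=1$, such that the algorithm of Descloux, started at $I_0$, has an étappe of at least

$$\Big(\frac{m}{120\,(q+1)\,d}\Big)^d$$

iterations. This holds for every choice of the $\gamma_i$, provided that at most $q$ exchanges involve a repair or a fresh choice of the moduli $|\gamma_i|$. In particular it holds with $q=0$ whenever (D) is satisfied.

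**Proof.** If $m<9(q+1)d$, the bound is less than one and the box alone will do. Otherwise let $L$ be the largest power of 2 with $d+2+6(q+1)dL\le m$. Then $m<15(q+1)dL$.

The box with $H=3$ is free over $[1,2]^d$ for the empty register. Apply 2.2.2 with $Z=\{1,\dots,d\}$, $q+1$ times in succession, and then apply 1.2.2.

We may assume that the étappe is finite. The $q+1$ applications determine $q+1$ stretches without common steps. One of them contains no intervention, so it is a $c$-run by 1.1.3. Since $p=0$, there is no restriction on $c$ in 2.2.2 (ii). This stretch therefore has at least $(L/8)^d$ steps. □

**Remark.**
Consider the linear programme

$$\max\sum_g-w\,g(0)\,\xi_g,\qquad \sum_g\xi_g\,w\nabla g=c,\qquad \xi\ge0.$$

At a basis with vertex $x$, the reduced cost of $\xi_g$ is $-wg(x)$. We have thus constructed one matrix and one cost vector for which the largest-coefficient rule visits at least $(m/120d)^d$ bases for **every** non-degenerate right-hand side $c$, when started from the feasible basis of coordinate columns.

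## 3.

We turn to the variant. The leaving equation may now be chosen afresh in every iteration, with full knowledge of the system.

**3.1.** Let $L\ge0$ be an integer, and put

$$\lambda_r:=(d^2+1)^r-1,\qquad f_r(s):=s\lambda_r+\tfrac12s(s-1).$$

Then $\lambda_0=0$, $f_r(1)=\lambda_r$, and

$$f_r(s)<\lambda_{r+1}\qquad(s\le d).\tag{4}$$

For each non-empty $W\subset\{1,\dots,d\}$ consider the inequality

$$\sum_{j\in W}x_j\ \ge\ f_r(|W|),\tag{5}$$

together with its *reflections*, obtained by replacing one or more of its $x_j$ by $H-x_j$. For each $r$ this gives $3^d-1$ inequalities. Those with $|W|=1$ form the class $\mathcal A_r$, and the others form $\mathcal B_r$. We use the ordered system

$$\mathcal A_0,\ \mathcal B_0,\ \mathcal A_1,\ \dots,\ \mathcal B_{L-1},\ \mathcal A_L.$$

Here $\mathcal A_0$ is the box, and there are $(3^d-1)L$ further inequalities.

Take $H$ so large that the centre of the box is a solution, and that all reflections hold at all vertices formed by the inequalities (5). By symmetry we may let a run start at the corner $0$. Then no reflection ever enters, and we disregard them.

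We need a standard uncrossing argument for supermodular functions (compare [14]).

**3.1.1. Lemma.**
If $x$ satisfies $\mathcal A_r$ and $\mathcal B_r$, the sets $W$ with equality in (5) form a chain.

**Proof.** Suppose that equality holds for $W$ and $W'$. The sums of the $x_j$ over $W\cup W'$ and over $W\cap W'$ then add up to

$$f_r(|W|)+f_r(|W'|)=f_r(|W\cup W'|)+f_r(|W\cap W'|)-|W\setminus W'|\,|W'\setminus W|.$$

By (5) and $f_r(0)=0$, the last product vanishes. □

**3.2.** The leaving rule can influence which chain appears, but every chain has the same consequences.

**3.2.1. Lemma.**
Let $U\subset\{1,\dots,d\}$, $u:=|U|$ and $0\le r\le L$. Suppose that a finite run reaches the basis

$$x_j\ge0\quad(j\in U),\qquad x_j\ge\lambda_{r_j}\quad(j\notin U),$$

with all $r_j\ge r$. From there it needs at least $\binom{u+r}{u}-1$ steps to satisfy all classes up to $\mathcal A_r$.

**Proof.** Call the basis members with $j\notin U$ *frozen*. We claim that, until the classes up to $\mathcal A_r$ are satisfied, the frozen members stay and every entering inequality has $W\subset U$.

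Indeed, as long as they stay, $x_j\ge\lambda_r$ for $j\notin U$. This settles the classes $\mathcal A_0,\dots,\mathcal A_r$. A member of $\mathcal B_q$ with $q<r$ enters only when $x\ge0$, so by (4) it too has $W\subset U$. The gradients of the $u$ members that are not frozen span $\mathbb R^U$. So the frozen members have coefficient zero and cannot leave.

We now use induction on $u+r$. For $u=0$ or $r=0$ there is nothing to prove. Otherwise it takes at least $\binom{u+r-1}{u}-1$ steps to satisfy the classes up to $\mathcal A_{r-1}$. Continue to the first vertex satisfying all classes up to $\mathcal B_{r-1}$.

By (4), all inequalities preceding $\mathcal A_{r-1}$ are strict there. Hence the $u$ members that are not frozen belong to $\mathcal A_{r-1}\cup\mathcal B_{r-1}$. By 3.1.1 their sets have the form $W_s=\{j_1,\dots,j_s\}$, $s=1,\dots,u$. Therefore

$$x_{j_s}=\lambda_{r-1}+s-1.$$

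Thus $x_{j_1}$ is the unique smallest coordinate, and $x_{j_1}\ge\lambda_r$ enters. It must replace the inequality of $W_1$, which has the same gradient.

Next the following happens for $s=2,\dots,u$ in turn. We have $x_{j_1}=\lambda_r$ and $x_{j_i}=0$ for $1<i<s$. So

$$x_{j_s}=f_{r-1}(s)-\lambda_r<0,$$

while the remaining coordinates are unchanged. Hence $x_{j_s}\ge0$ enters. Its gradient is that of the inequality of $W_s$ minus those of $x_{j_1},\dots,x_{j_{s-1}}$. So the inequality of $W_s$ must leave.

After these $u\ge1$ steps the basis has the form in the lemma, with $U\setminus\{j_1\}$ and $r$. No earlier vertex satisfied all classes up to $\mathcal A_r$. The total number of steps is therefore at least

$$\Big[\binom{u+r-1}{u}-1\Big]+1+\Big[\binom{u+r-1}{u-1}-1\Big]=\binom{u+r}{u}-1.\qquad\square$$

**3.2.2. Theorem.**
Let $d\ge1$ and $m\ge d+2$. There is a system $Ax=b$ with $m$ equations and $n=d+1$, and a reference $I_0$ with $k=1$, such that every étappe of the variant starting at $I_0$ has at least

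$$(3^d-1)^{-d}\binom{m-2}{d}$$

iterations. The initial signs, the leaving equations and the choices among equal maximal residuals are all arbitrary.

**Proof.** Put $Q:=3^d-1$ and $L:=\lfloor(m-d-2)/Q\rfloor$, and apply 1.2.2. By 3.2.1, with $U=\{1,\dots,d\}$ and $r=L$, the étappe is infinite or has at least $\binom{L+d}{d}$ iterations. Finally,

$$\binom{m-2}{d}\le\prod_{j=1}^d\frac{QL+Q-1+j}{j}\le Q^d\binom{L+d}{d}.\qquad\square$$

**Remark.**
For fixed $d$ the order $m^d$ is best possible, because the algorithm of Descloux under (D) is one way of running the variant. For $d=\lfloor\frac12\log_3m\rfloor$ the bound is $m^{(1/4-o(1))\log_3m}$, so no leaving rule makes étappes polynomially bounded. This falls short of the exponential bound in 2.3.1. We have not determined the true order for the variant when $d$ grows with $m$.

## 4.

It remains to see when condition (D) is needed.

**4.1.** In low dimension the maximal residual limits the number of repairs.

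**4.1.1. Theorem.**
If $d\le2$, every étappe of the algorithm of Descloux is finite, for all non-zero $\gamma_i$ and all resolutions of ties.

**Proof.** By 1.1.2 (iii) it suffices to show that there are finitely many repairs. For $d\le1$ there are none.

Let $d=2$. Suppose that a repair occurs when $g$ replaces $t$ in the basis $\{t,h\}$ with vertex $x$. Then $c$ is a positive multiple of $\nabla g$, and it is changed into $c':=c+\mu_h\nabla h$. This vector has positive coefficients in both the old and the new basis.

Let the next step with a repair start at $x'$ and bring in $g'$. The steps from $x$ to $x'$ form a $c'$-run, and $\nabla g'$ is a positive multiple of $c'$. Hence

$$\rho-\|r(x)\|_\infty=g(x)\le g'(x)<g'(x')=\rho-\|r(x')\|_\infty.$$

So the maximal residual decreases strictly from one repair to the next. Since there are finitely many vertices, the theorem follows. □

**4.2.** One more dimension permits a cycle.

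**4.2.1. Theorem.**
There is a system with $m=11$ and $n=4$, a reference with $d=3$, and a choice of the $\gamma_i$ for which the algorithm of Descloux cycles, if ties for the leaving equation are resolved by removing the one that has been in the reference longest.

**Proof.** Take the box with $H=8$, followed by the two classes

$$P_i:=x_i+p_ix_{i+1}-\tfrac12\qquad\text{and}\qquad Q_i:=6x_i+7x_{i+1}-42.$$

Indices are taken modulo 3, and $(p_1,p_2,p_3)=(24,5,9)$. The point $(7,7,7)$ is a solution, so 1.2.2 applies. For each $i$ the following three steps are part of a run.

| basis | $(x_{i-1},x_i,x_{i+1})$ | violated | enters | $\nu$ | leaves |
|---|---|---|---|---|---|
| $Q_{i-1},\,x_i,\,x_{i+1}$ | $(7,0,0)$ | $P_i,\,Q_i$ | $P_i$ | $(0,1,p_i)$ | $x_i$ |
| $Q_{i-1},\,P_i,\,x_{i+1}$ | $(\frac{77}{12},\frac12,0)$ | $Q_i$ | $Q_i$ | $(0,6,7-6p_i)$ | $P_i$ |
| $Q_{i-1},\,Q_i,\,x_{i+1}$ | $(-\frac76,7,0)$ | $x_{i-1},\,P_{i+1},\,Q_{i+1}$ | $x_{i-1}$ | $(\frac16,-\frac7{36},\frac{49}{36})$ | $Q_{i-1}$ |

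They lead to the first basis for $i+1$. Start with $i=2$ and $\mu=(3,3,15)$, regarding $x_2$ as older than $x_3$. The coefficients $\mu$ develop as follows.

| $i$ | first basis | second basis | third basis | first basis for $i+1$ |
|---|---|---|---|---|
| 2 | $(3,3,15)$ | $(3,3,15)$ | $(3,\frac12,\frac{53}2)$ | $(4,2,18)$ |
| 3 | $(4,2,18)$ | $(4,2,18)$ | $(4,\frac13,\frac{101}3)$ | $(5,1,24)$ |
| 1 | $(5,1,24)$ | $(5,1,24)$ | $(5,\frac16,\frac{281}6)$ | $(6,6,30)$ |

In the first step of each round, $x_i$ and $x_{i+1}$ have equal ratios $\mu/\nu$. The older one, $x_i$, leaves, and the coefficient of $x_{i+1}$ is repaired. In the other two steps the indicated inequality has the unique smallest ratio among those with $\nu>0$.

After nine steps the initial basis returns with all coefficients doubled. The rules are homogeneous in the coefficients, so these steps repeat for ever. □

**Remark.**
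The same cycle is available to the variant, at a deviation that is already optimal. So the conjecture in [1, 3.5] is false.

**Remark.**
It is stated without proof in [1, 3.5.1] that étappes of the variant with $d\le2$ are finite. This would imply 4.1.1, but for $d=2$ it does not hold. The classical example in [12, chapter 3] corresponds to the inequalities

$$x_1,\quad x_2,\quad \tfrac12(x_1+x_2)-10,\quad 57-\tfrac12(11x_1+3x_2),\quad 9-\tfrac12(5x_1+x_2),\quad 24+9x_1+x_2.$$

Take the residuals $x_0\pm\rho$ and $\rho-g$ for these six $g$, with $\rho$ large. The variant can then cycle through the vertices

$$(0,0),\ (20,0),\ (\tfrac{27}4,\tfrac{53}4),\ (-15,93),\ (-\tfrac{21}2,\tfrac{141}2),\ (0,-24).$$
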